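\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}

\newcommand{\RR}{\mathbb{R}}\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\bm{A}}\newcommand{\bF}{\bm{F}}\newcommand{\bG}{\bm{G}}\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}\newcommand{\bN}{\bm{N}}\newcommand{\bP}{\bm{P}}\newcommand{\bU}{\bm{U}}
\newcommand{\bb}{\bm{b}}\newcommand{\bbf}{\bm{f}}\newcommand{\bh}{\bm{h}}\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}\newcommand{\by}{\bm{y}}\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\tB}{\bm{\mathcal{B}}}\newcommand{\tE}{\bm{\mathcal{E}}}\newcommand{\tH}{\bm{\mathcal{H}}}
\newcommand{\tR}{\bm{\mathcal{R}}}\newcommand{\tS}{\bm{\mathcal{S}}}\newcommand{\tT}{\bm{\mathcal{T}}}
\newcommand{\tX}{\bm{\mathcal{X}}}\newcommand{\tZ}{\bm{\mathcal{Z}}}
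\newcommand{\cA}{\mathcal{A}}\newcommand{\cD}{\mathcal{D}}\newcommand{\cI}{\mathcal{I}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\fro}{\mathsf{F}}\newcommand{\Os}{O^{*}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}

\title{The Price of a Random Start: Global Convergence of\\ Scaled Gradient Descent for Low-Rank Tensor Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for nonconvex recovery of a tensor of low Tucker rank begin with a spectral initialization. Tong, Ma, Prater-Bennette, Tripp and Chi observed that scaled gradient descent (ScaledGD) also converges from a random point, and left the explanation open. This paper proves global convergence from their Gaussian initialization, for tensor completion and tensor regression, at every order $d\ge3$ and every fixed multilinear rank. The only change to the iteration is the choice of step sizes during a constant number of initial steps. For any $\rho>0$, $n^{d-1+\rho}$ samples suffice for exact recovery of a tensor of side length $n$. Accuracy $\varepsilon$ is reached in $O(\log(1/\varepsilon))$ iterations, a number that depends on neither the dimension nor the condition number. No spectral step, projection, regularizer, injected noise or sample splitting is used. For Gaussian regression the exponent $d-1$ is optimal: with $n^{d-1-\rho}$ samples, every gradient method started without a data-dependent initialization needs order $n^{\rho}$ iterations. For three-way regression, a random start therefore raises the exponent needed for fast convergence from $3/2$ to exactly $2$.
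\end{abstract}

\tableofcontents

\section{Introduction}

Data indexed by three or more attributes are stored as tensors, and often only a small part of such a tensor can be measured. Low-rank models make recovery possible \cite{kolda}. They are usually fitted by gradient methods on the factors, often started at random. We ask when this practice is justified.

\subsection{Low-rank tensor estimation}

The unknown is an order-$d$ tensor $\tX_\star\in\RR^{n\times\cdots\times n}$ with a Tucker decomposition
\[
\tX_\star=(\bU_{\star,1},\dots,\bU_{\star,d})\cdot\tS_\star ,
\]
where $\bU_{\star,k}\in\RR^{n\times r_k}$ has orthonormal columns and $\tS_\star\in\RR^{r_1\times\cdots\times r_d}$ is the core. We observe $\by=\cA(\tX_\star)$ for a known linear map $\cA$.

\paragraph{Motivating examples.}
\begin{itemize}
\item \emph{Tensor completion.} Each entry is revealed independently with probability $p$. The map $\cA$ lists the revealed entries, multiplied by $p^{-1/2}$.
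\item \emph{Tensor regression.} The map $\cA$ returns inner products with $m$ measurement tensors. In the Gaussian design their entries are i.i.d.\ $N(0,1/m)$.
\end{itemize}

\subsection{A random initialization?}

The natural estimator minimizes
\begin{equation}\label{eq:loss}
\cL(\bF)=\tfrac12\big\|\cA\big((\bU_1,\dots,\bU_d)\cdot\tS\big)-\by\big\|_2^2
\end{equation}
over the factors $\bF=(\bU_1,\dots,\bU_d,\tS)$. For $d=3$, Tong et al.\ \cite{tong} proved that ScaledGD minimizes \eqref{eq:loss} at a rate independent of the condition number, given about $n^{3/2}$ samples. Their analysis starts from a spectral estimate that is already close to $\tX_\star$. Their experiments show almost the same convergence from Gaussian factors, and they list this as an open problem.

A proof faces three difficulties. First, a random factor has correlation only $n^{-1/2}$ with the true subspace, and the loss has higher-order saddle points \cite{frandsen}. Second, beyond rank one these correlations are matrices. They are coupled through an arbitrary core, and none of them may become singular along the way. Third, the sampling noise in the first gradients is much larger in norm than the signal, and the same noise is reused at every step. This leads to the question:
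\begin{quote}
\emph{How many samples does ScaledGD need to converge quickly from a random initialization?}
\end{quote}

\subsection{A new guarantee: ScaledGD from a random start}

Let $\tX_t=(\bU_{1,t},\dots,\bU_{d,t})\cdot\tS_t$ and $\tR_t=\cA^*(\cA(\tX_t)-\by)$. ScaledGD updates all blocks simultaneously:
\begin{equation}\label{eq:scaledgd}
\begin{aligned}
\bU_{k,t+1}&=\bU_{k,t}-\eta_t\,\cM_k(\tR_t)\,\breve\bU_{k,t}\big(\breve\bU_{k,t}^\top\breve\bU_{k,t}\big)^{-1},\qquad k=1,\dots,d,\\
\tS_{t+1}&=\tS_t-\eta_t'\,(\bU_{1,t}^\dagger,\dots,\bU_{d,t}^\dagger)\cdot\tR_t .
\end{aligned}
\end{equation}
Here $\cM_k$ is the mode-$k$ matricization and $\cM_k(\tX_t)=\bU_{k,t}\breve\bU_{k,t}^\top$; see Section~\ref{sec:notation}. In \cite{tong} both step sizes equal one constant $\eta$. We precede this by a \emph{burn-in} of constant length, in which $\eta_t$ is close to $0$ and $\eta_t'$ is close to $1$.

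\paragraph{Theoretical guarantees.} Fix the order, the rank and $\rho>0$. The condition number and the incoherence may grow like a small power of $n$.
\begin{itemize}
\item \emph{Tensor completion.} From $n^{d-1+\rho}$ random entries, ScaledGD converges to $\tX_\star$ with high probability. It needs $O(\log(1/\varepsilon))$ iterations in total, with no $\log n$ term (Theorem~\ref{thm:TC}).
\item \emph{Tensor regression.} The same holds with $n^{d-1+\rho}$ Gaussian measurements, and for every design with a small enough restricted isometry constant (Theorem~\ref{thm:TR}). A short complementary argument shows that the exponent $d-1$ cannot be lowered (Proposition~\ref{prop:lower}).
\end{itemize}
To our knowledge, these are the first convergence guarantees for the loss \eqref{eq:loss} from a random initialization with incomplete measurements and general Tucker rank. Table~\ref{tab} places them next to earlier work. Section~\ref{sec:discussion} states what they leave open.

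\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l|l}
\hline
Algorithm & Problem & Initialization & Samples & Iterations\\ \hline\hline
Grassmannian GD \cite{xia} & completion & spectral & $n^{3/2}$ & not quantified\\
Regularized GD \cite{han} & regression & spectral & $n^{3/2}$ & $\kappa^2\log(1/\varepsilon)$\\
ScaledGD \cite{tong} & both & spectral & $n^{3/2}$ & $\log(1/\varepsilon)$\\ \hline
ScaledGD (Theorems \ref{thm:TC}, \ref{thm:TR}) & both & random & $n^{2+\rho}$ & $\log(1/\varepsilon)$\\
Any gradient method (Prop.~\ref{prop:lower}) & regression & random & $n^{2-\rho}$ & $\Omega(n^{\rho})$\\ \hline
\end{tabular}
\caption{Three-way tensors of bounded rank. The sample column shows only the power of $n$.}\label{tab}
\end{table}

\subsection{Additional related works}

\paragraph{Comparison with \cite{tong}.} The iteration \eqref{eq:scaledgd} and its local linear convergence for $d=3$ are due to that paper, and our initialization is the one in its experiments, up to a constant factor. Its guarantees need fewer samples and are polynomial in the rank. What is new here is the passage from a random point to the local region. At our sample size the local analysis is short, so we include it for all $d$ and without the projection used in \cite{tong}.

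\paragraph{Low-rank tensor estimation with Tucker decomposition.} The algorithms of \cite{xia,han,luo,wang} also start from spectral estimates, and \cite{ling} uses side information on the subspaces. Frandsen and Ge \cite{frandsen} prove that a local search designed to escape higher-order saddles solves a regularized factorization problem in which the whole tensor is known. For CP tensor completion, Cai et al.\ \cite{cai} remark that a random start appears to require many more samples than a spectral one.

\paragraph{Local algorithms for spiked tensors.} In tensor PCA, power iteration and gradient dynamics need a much stronger signal than unfolding does \cite{richard,bgj,huang,wu}; see \cite{bgp} for several orthogonal spikes. Our exponent $d-1$ corresponds to their threshold. Those analyses use additive Gaussian noise and a diagonal core. Proposition~\ref{prop:lower} is in the spirit of the query bounds of \cite{simchowitz} and the memory bounds of \cite{dudeja}.

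\paragraph{Nonconvex optimization from random initialization.} Such guarantees are known for phase retrieval \cite{chen}. With a small initialization they are known for matrix sensing \cite{stoger,xu} and for cases of matrix completion \cite{kim,mafattahi}. Jia et al.\ \cite{jia} treat ScaledGD for matrix factorization, and \cite{lihuang,cly} recently sharpened the sample complexity of nonconvex matrix recovery. We borrow leave-one-out sequences from \cite{ma}, the idea of exploiting sign flips from \cite{chen}, and expansions of iterates into tree-indexed polynomials from \cite{bayati}.

\subsection{A primer on tensor algebra and notation}\label{sec:notation}

For matrices or vectors $\bU_1,\dots,\bU_d$, let $\bU_{-k}$ be the Kronecker product $\bU_d\otimes\cdots\otimes\bU_1$ with $\bU_k$ omitted. Then
\[
\cM_k\big((\bU_1,\dots,\bU_d)\cdot\tS\big)=\bU_k\breve\bU_k^\top,\qquad \breve\bU_k:=\bU_{-k}\cM_k(\tS)^\top .
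\]
We write $\bU^\dagger$ for the pseudoinverse, $\circ$ for the outer product and $\odot$ for the entrywise product. The norms $\|\cdot\|$, $\|\cdot\|_\fro$ and $\|\cdot\|_{2,\infty}$ are the spectral norm, the Frobenius norm and the largest row norm. The spectral norm of a tensor is its largest inner product with a unit rank-one tensor, so
\[
\|\cM_k(\tH)\bv_{-k}\|_2\le\|\tH\|\prod_{l\ne k}\|\bv_l\|_2 .
\]
The \emph{slice} $(k,i)$ of a tensor consists of the entries whose $k$-th index is $i$. A tensor whose multilinear ranks are at most $R$ is a sum of at most $R^d$ orthogonal rank-one tensors.

\section{Main Results}

\subsection{Models and assumptions}

Throughout, $r_k=\operatorname{rank}\cM_k(\tX_\star)\ge1$ is known and $r_k\le r$. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and the smallest nonzero singular value among all the matrices $\cM_k(\tX_\star)$.

\begin{definition}[Condition number and incoherence]
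$\kappa=\sigma_{\max}/\sigma_{\min}$ and $\mu=\max_k \frac{n}{r_k}\|\bU_{\star,k}\|_{2,\infty}^2$.
\end{definition}

No genericity or other structure is assumed of the core. Algorithm~\ref{alg} is used for both problems.

\begin{algorithm}[h]
\caption{ScaledGD from a random initialization}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} ranks $(r_1,\dots,r_d)$, step size $\eta$, exponent $\rho\in(0,1]$.
\STATE Set $L=\lceil 36/\rho^2\rceil$, $\theta=n^{-1/(2L)}$ and $T_0=d^2L$.
\STATE \textbf{Initialization:} draw all entries independently, from $N(0,1/n)$ for $\bU_{1,0},\dots,\bU_{d,0}$ and from $N(0,\|\by\|_2^2)$ for $\tS_0$.
\STATE \textbf{Burn-in:} for $0\le t<T_0$, apply \eqref{eq:scaledgd} with $\eta_t=\theta$ and $\eta_t'=1-\theta$.
\STATE \textbf{Refinement:} for $t\ge T_0$, apply \eqref{eq:scaledgd} with $\eta_t=\eta_t'=\eta$.
\end{algorithmic}
\end{algorithm}

\subsection{ScaledGD for tensor completion}

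\begin{theorem}[Tensor completion]\label{thm:TC}
Fix $d\ge3$, $r\ge1$ and $\rho\in(0,1]$. There are positive constants $c,C,n_0$, depending only on $(d,r,\rho)$, with the following property. Suppose that $n\ge n_0$, $\max\{\kappa,\mu\}\le n^c$, $0<\eta\le 2/(d+2)$ and
\[
pn^d\ge n^{d-1+\rho}.
\]
Then, with probability at least $1-Cn^{-c}$, all inverses in Algorithm~\ref{alg} exist and
\begin{equation}\label{eq:main}
\|\tX_t-\tX_\star\|_\fro\le n^{-c}(1-0.9\eta)^{t-T_0}\,\sigma_{\min}\qquad\text{for all }t\ge T_0 .
\end{equation}
\end{theorem}

The sampling condition asks for $n^\rho$ observed entries per fiber on average. The length $T_0$ of the burn-in depends only on $d$ and $\rho$.

\subsection{ScaledGD for tensor regression}

\begin{definition}[TRIP \cite{rauhut}]
The map $\cA$ has the rank-$2$ tensor restricted isometry property with constant $\delta$ if $\big|\|\cA(\tH)\|_2^2-\|\tH\|_\fro^2\big|\le\delta\|\tH\|_\fro^2$ whenever all multilinear ranks of $\tH$ are at most $2$.
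\end{definition}

\begin{theorem}[Tensor regression]\label{thm:TR}
Fix $d\ge3$, $r\ge1$ and $\rho\in(0,1]$. There are positive constants $c,C,n_0$, depending only on $(d,r,\rho)$, with the following property. Suppose that $n\ge n_0$, $\kappa\le n^c$, $0<\eta\le 2/(d+2)$, and that $\cA$ has the rank-$2$ TRIP with
\[
\delta\le n^{-(d-2)/2-\rho/4}.
\]
Then, with probability at least $1-Cn^{-c}$ over the initialization alone, all inverses in Algorithm~\ref{alg} exist and \eqref{eq:main} holds.
\end{theorem}

By \cite[Theorem~2]{rauhut}, the Gaussian design has this TRIP with probability at least $1-1/n$ once $m\ge C_d\,\delta^{-2}n$. Hence $m\ge n^{d-1+\rho}$ measurements suffice.

For the converse, a \emph{gradient method with $T$ evaluations and width $R$} is a randomized procedure of the following kind. It reads $\by$, evaluates $\cL$ and $\nabla\cL$ at $T$ adaptively chosen factor tuples with ranks at most $R$, and outputs a tensor $\widehat\tX$. It has no other access to $\cA$, and its computation is unrestricted. This covers \eqref{eq:scaledgd} with any step sizes, as well as momentum, damping, perturbations and restarts.

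\begin{proposition}[The exponent is optimal]\label{prop:lower}
Fix any nonzero core, and let the $\bU_{\star,k}$ be independent uniformly random matrices with orthonormal columns. Under the Gaussian design, every gradient method with $T$ evaluations and width $R$ satisfies
\[
\PP\Big(|\langle\widehat\tX,\tX_\star\rangle|>\tfrac1n\|\widehat\tX\|_\fro\|\tX_\star\|_\fro\Big)\le\frac1n+6\sqrt{\frac{mT(dnR+R^d)}{n^d}} .
\]
\end{proposition}

For bounded width, success therefore requires $mT\gtrsim n^{d-1}$. In particular, for $d=3$ and $m\asymp n^{3/2}$, randomly initialized ScaledGD needs at least order $\sqrt n$ iterations, whatever its step sizes. The spectral initialization escapes the bound because it reads the whole tensor $\cA^*(\by)$.

\section{Analysis}

\paragraph{Conventions.} The letter $C$ denotes constants that depend only on $(d,r,\rho)$, and not on $c$. Put
\[
\Lambda=n^c,\qquad \nu=n^{-(d-2)/2-\rho/4}.
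\]
We write $\Os(b)$ for any scalar, vector, matrix or tensor of Frobenius norm at most $C\Lambda^Cb$. The proof requires finitely many times that a quantity $\Os(\theta)$ or $\Os(n^{-\rho/4})$ be small. All these requirements are met by choosing $c$ small at the end, and then $n_0$ large.

\paragraph{Normalization.} Multiplying $\tX_\star$ and $\tS_0$ by one scalar multiplies every $\tX_t$ by that scalar, so we assume $\|\by\|_2=1$. Appendix~\ref{app:prelim} shows that then
\begin{equation}\label{eq:normal}
\|\tS_\star\|_\fro\le2,\qquad \sigma_{\min}\ge(2\sqrt r\,\Lambda)^{-1}.
\end{equation}
Let $\cN=\cA^*\cA-\cI$ and $\tZ_t=\cN(\tX_\star-\tX_t)$. Since $\tR_t=\tX_t-\tX_\star-\tZ_t$, the iteration reads
\begin{equation}\label{eq:iter}
\begin{aligned}
\bU_{k,t+1}&=(1-\eta_t)\bU_{k,t}+\eta_t\,\cM_k(\tX_\star+\tZ_t)\,\breve\bU_{k,t}\big(\breve\bU_{k,t}^\top\breve\bU_{k,t}\big)^{-1},\\
\tS_{t+1}&=(1-\eta_t')\tS_t+\eta_t'\,(\bU_{1,t}^\dagger,\dots,\bU_{d,t}^\dagger)\cdot(\tX_\star+\tZ_t).
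\end{aligned}
\end{equation}

\subsection{A warm-up case: tensor factorization}

Suppose first that $\cN=0$. During the burn-in, the part of $\bU_{k,t}$ orthogonal to $\bU_{\star,k}$ hardly moves. The state is therefore described by the overlaps $\bU_{\star,k}^\top\bU_{k,t}$ and the core. We write each of these as a deterministic scale times a random shape.

\paragraph{The scales.} Let $a_0=n^{-1/2}$ and $s_0=1$, and define
\begin{equation}\label{eq:scales}
g_t=1+a_t^2,\qquad a_{t+1}=a_t+\frac{\theta}{s_t}\Big(\frac{a_t}{g_t}\Big)^{d-1},\qquad s_{t+1}=\theta s_t+\Big(\frac{a_t}{g_t}\Big)^{d},\qquad x_t=s_tg_t^{d/2}.
\end{equation}
The numbers $a_t$, $s_t$, $g_t$ and $x_t$ are the sizes of the overlaps, the core, the Gram matrices and $\tX_t$. The core shrinks by a factor $\theta$ per step, and the preconditioner turns a small core into a large effective step. When $s_t$ falls below $n^{-(d-2)/2}$, the overlaps grow rapidly and the subspaces align. The core is then fitted while the factors stay almost still. Define weights in $[0,1]$ by
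\[
\alpha_t=1-\frac{a_t}{a_{t+1}},\qquad \beta_t=\frac{a_t^2}{g_t},\qquad \gamma_t=1-\frac{\theta s_t}{s_{t+1}} .
\]

\begin{lemma}[Scales]\label{lem:scales}
For all $t\le T_0$ we have $\nu(1+x_t)/x_t\le2\theta^2$. At $t=T_0-1$ we have $a_t\ge1/\theta$, and each of $\alpha_t$, $1-\beta_t$, $1-\gamma_t$ and $|s_{t+1}a_{t+1}^d-1|$ is at most $C\theta$.
\end{lemma}

\paragraph{The shapes.} Let $\bA_{k,0}=\sqrt n\,\bU_{\star,k}^\top\bU_{k,0}$ and $\tT_0=\tS_0$. Given $\bz_t=(\bA_{1,t},\dots,\bA_{d,t},\tT_t)$, put
\begin{equation}\label{eq:shapes}
\begin{aligned}
\bG_{k,t}&=(1-\beta_t)\bI+\beta_t\bA_{k,t}^\top\bA_{k,t},\qquad \bH_{k,t}=\cM_k(\tT_t)\,\bG_{-k,t}\,\cM_k(\tT_t)^\top,\\
\bA_{k,t+1}&=(1-\alpha_t)\bA_{k,t}+\alpha_t\,\cM_k(\tS_\star)\,\bA_{-k,t}\,\cM_k(\tT_t)^\top\bH_{k,t}^{-1},\\
\tT_{t+1}&=(1-\gamma_t)\tT_t+\gamma_t\,\big(\bG_{1,t}^{-1}\bA_{1,t}^\top,\dots,\bG_{d,t}^{-1}\bA_{d,t}^\top\big)\cdot\tS_\star .
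\end{aligned}
\end{equation}
The key observation is that $\bz_\star=(\bI,\dots,\bI,\tS_\star)$ is a fixed point of \eqref{eq:shapes} for \emph{all} values of the weights. The trajectory need not come near this point. Its existence certifies that the determinants met along the way are nonzero rational functions of the Gaussian vector $\bz_0$. Because the burn-in has constant length, their degrees are bounded, and anti-concentration keeps them away from zero. This replaces the monotonicity arguments available at rank one.

\begin{lemma}[Shapes]\label{lem:shapes}
Condition on a design for which \eqref{eq:normal} holds. With probability at least $1-C/\Lambda$, for all $k$ and all $t\le T_0$, the quantities $\bz_t$, $\bA_{k,t}^{-1}$, $\bG_{k,t}^{-1}$ and $\bH_{k,t}^{-1}$ exist and are $\Os(1)$, and $\bU_{k,0}^\top\bU_{k,0}=\bI+\Os(n^{-1/2})$.
\end{lemma}

\subsection{From factorization to incomplete measurements}

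Lemma~\ref{lem:scales} says that the iterate stays above the noise level $\nu$. This alone is not enough, because the noise added to a factor can still be far larger than the overlap $n^{-1/2}$. We must show that this noise is nearly orthogonal to the true subspace. To do so we list in advance all the directions it can take.

\begin{definition}[Dictionary]
The list $\cD_{k,0}$ consists of the columns of $\bU_{k,0}$, which are called \emph{pure}, and the columns of $\bU_{\star,k}$, which are not. The list $\cD_{k,t+1}$ consists of $\cD_{k,t}$ and all vectors
\begin{equation}\label{eq:dict}
\bb=\nu^{-1}\cM_k\big(\cN(\bu_1\circ\cdots\circ\bu_d)\big)\bv_{-k},\qquad \bu_l,\bv_l\in\cD_{l,t}.
\end{equation}
Such a member is pure if all the $\bv_l$ with $l\ne k$ are pure, and the $\bu_l$ are either all pure or all columns of the true factors. The dictionary is \emph{regular} if, for every $k$, all members of $\cD_{k,T_0}$ are $\Os(1)$ and all pure members satisfy $\bU_{\star,k}^\top\bb=\Os(n^{-1/2})$.
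\end{definition}

Members are labelled by the way they were built, and there are at most $C$ of them. They are polynomials of bounded degree in the initial factors. They involve neither the cores nor the preconditioners.

\begin{lemma}[Burn-in]\label{lem:burn}
Suppose that \eqref{eq:normal} and the conclusion of Lemma~\ref{lem:shapes} hold, and that the dictionary is regular. Then the burn-in is well defined. With $a=a_{T_0}$ and $\bA_k=\bA_{k,T_0-1}$,
\begin{equation}\label{eq:landing}
a^{-1}\bU_{k,T_0}=\bU_{\star,k}\bA_k+\Os(\theta),\qquad a^d\tS_{T_0}=(\bA_1^{-1},\dots,\bA_d^{-1})\cdot\tS_\star+\Os(\theta).
\end{equation}
In particular $\tX_{T_0}=\tX_\star+\Os(\theta)$. Moreover, each column of $a^{-1}\bU_{k,T_0}$ is a linear combination of $\cD_{k,T_0}$ with coefficients $\Os(1)$.
\end{lemma}

\subsection{Proof outline for tensor completion (Theorem~\ref{thm:TC})}

Here $\cN(\tH)=\tB\odot\tH$, where $\tB$ equals $1/p-1$ at observed positions and $-1$ elsewhere. With probability at least $1-1/n$ (see Appendix~\ref{app:prelim}),
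\begin{equation}\label{eq:B}
\|\tB\|\le n^{1-\rho/4}=\nu n^{d/2}.
\end{equation}

\begin{lemma}[Dictionary for tensor completion]\label{lem:dictTC}
Under the assumptions of Theorem~\ref{thm:TC}, with probability at least $1-C/\Lambda$ the dictionary is regular and every member satisfies $\|\bb\|_\infty=\Os(n^{-1/2})$.
\end{lemma}

The last ingredient serves both problems.

\begin{lemma}[Local refinement]\label{lem:local}
Suppose that \eqref{eq:normal} and \eqref{eq:landing} hold with $\bA_k^{\pm1}=\Os(1)$, and that $0<\eta\le2/(d+2)$. For regression, assume the TRIP with $\delta\le\nu$. For completion, assume \eqref{eq:B}, $\mu\le\Lambda$ and $\|a^{-1}\bU_{k,T_0}\|_{2,\infty}=\Os(n^{-1/2})$. Then all later iterates are well defined, and
\[
\|\tX_t-\tX_\star\|_\fro\le(1-0.9\eta)^{t-T_0}\|\tX_{T_0}-\tX_\star\|_\fro\qquad\text{for all }t\ge T_0 .
\]
\end{lemma}

Lemmas~\ref{lem:shapes} and \ref{lem:dictTC} supply the hypotheses of Lemma~\ref{lem:burn}. The last sentence of Lemma~\ref{lem:burn} and the entrywise bound of Lemma~\ref{lem:dictTC} give the row bound needed in Lemma~\ref{lem:local}. Finally, $\|\tX_{T_0}-\tX_\star\|_\fro\le C\Lambda^C\theta\le n^{-c}\sigma_{\min}$ for small $c$, by \eqref{eq:normal}. This proves Theorem~\ref{thm:TC}.

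\subsection{Proof outline for tensor regression (Theorem~\ref{thm:TR})}

\begin{lemma}[Dictionary for tensor regression]\label{lem:dictTR}
If $\cA$ has the rank-$2$ TRIP with $\delta\le\nu$, then the dictionary is regular with probability at least $1-C/\Lambda$ over the initialization.
\end{lemma}

No randomness of the design is needed. A sign symmetry makes every pure member centered, and the Gaussian Poincar\'e inequality bounds its fluctuation in any fixed direction by $Cn^{-1/2}$. Theorem~\ref{thm:TR} follows from Lemmas~\ref{lem:shapes}, \ref{lem:dictTR}, \ref{lem:burn} and \ref{lem:local} exactly as above.

\section{Discussions}\label{sec:discussion}

ScaledGD converges globally from a random point with $n^{d-1+\rho}$ samples, and for regression no gradient method does so quickly with a smaller exponent. The following points are not settled here.
\begin{itemize}
\item \emph{A common step size.} The experiments of \cite{tong} use one constant step size from the start, and our theorems do not cover that schedule. It has an extra obstruction. If $d=3$, $\cN=0$ and $\tX_t=x\tX_\star$, then $\tX_{t+1}=x(1-\eta+\eta/x)^4\tX_\star$, so an aligned iterate with the wrong sign never corrects it. The burn-in avoids this by fitting the core quickly.
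\item \emph{Dependence on the rank.} The degrees in Lemma~\ref{lem:shapes} grow exponentially with $T_0$, so $c$ is very small and $n_0$ very large. The theorems determine the exponent of $n$. They do not give practical constants or allow the rank to grow polynomially.
\item \emph{A converse for completion.} Proposition~\ref{prop:lower} concerns regression only. We expect $p\approx1/n$ to be the threshold for randomly initialized ScaledGD in completion as well, but have proved only sufficiency.
\end{itemize}

\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{Gaussian inequalities.} The Carbery--Wright inequality \cite{carbery} states that a nonzero polynomial $Q$ of degree at most $D$ in a Gaussian vector with i.i.d.\ entries satisfies
\begin{equation}\label{eq:CW}
\PP\big(|Q|\le u\,(\EE Q^2)^{1/2}\big)\le C_0Du^{1/D},\qquad u>0,
\end{equation}
where $C_0$ is absolute. In particular, $(\EE Q^2)^{1/2}$ is at most a constant depending on $D$ times a median of $|Q|$. The Poincar\'e inequality states that a polynomial $\varphi$ of i.i.d.\ $N(0,1/n)$ variables has variance at most $n^{-1}\EE\|\nabla\varphi\|_2^2$.

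\paragraph{The noise operator in regression.} Let $\tH,\tH'$ be unit rank-one tensors. Applying the TRIP to $\tH+\tH'$ and $\tH-\tH'$ and subtracting gives
\begin{equation}\label{eq:polar}
|\langle\cN(\tH),\tH'\rangle|\le\nu .
\end{equation}
Decomposing into orthogonal rank-one terms, we get for every $\tE$ with multilinear ranks at most $2r$
\begin{equation}\label{eq:noiseTR}
\|\cM_k(\cN(\tE))\bv_{-k}\|_2\le C\nu\|\tE\|_\fro\prod_{l\ne k}\|\bv_l\|_2 .
\end{equation}

\paragraph{The noise operator in completion.} Zhou and Zhu \cite{zhou} prove the following for an order-$d$ tensor with i.i.d.\ Bernoulli$(p)$ entries and $p\ge\log n/n$. With probability at least $1-1/n$, it is within $C\sqrt{np}\log^{d-2}n$ of its mean in spectral norm. Dividing by $p\ge n^{-1+\rho}$ gives \eqref{eq:B}. On that event,
\begin{equation}\label{eq:polarTC}
|\langle\cN(\bu_1\circ\cdots\circ\bu_d),\bv_1\circ\cdots\circ\bv_d\rangle|\le\nu n^{d/2}\prod_l\|\bu_l\odot\bv_l\|_2 .
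\end{equation}
If $\tE$ has multilinear ranks at most $2r$, so has each of its slices. Decompose the slice $(k,i)$ into orthogonal rank-one terms and use $\nu n^{1/2}\le n^{-\rho/4}$, which holds because $d\ge3$. This gives
\begin{equation}\label{eq:noiseTC}
\big|[\cM_k(\cN(\tE))\bv_{-k}](i)\big|\le Cn^{-\rho/4}\,\|\cM_k(\tE)(i,:)\|_2\prod_{l\ne k}\big(\sqrt n\|\bv_l\|_\infty\big).
\end{equation}

\paragraph{Proof of \eqref{eq:normal}.} We have $\|\by\|_2^2=\|\tX_\star\|_\fro^2+\langle\cN(\tX_\star),\tX_\star\rangle$. Expand $\tX_\star$ in the columns of the true factors. By \eqref{eq:polar}, or by \eqref{eq:polarTC} and incoherence, the last term is $\Os(\nu)\|\tX_\star\|_\fro^2$. So $\|\by\|_2=1$ implies $\|\tX_\star\|_\fro\in[1/2,2]$. Finally, $\sigma_{\min}=\sigma_{\max}/\kappa\ge\|\tX_\star\|_\fro/(\sqrt r\kappa)$.

\paragraph{Pure members are centered.} Choose signs $\epsilon_1,\dots,\epsilon_d$ with product $1$, and replace each $\bU_{l,0}$ by $\epsilon_l\bU_{l,0}$. By induction, a pure member of mode $k$ is multiplied by $\epsilon_k$. Indeed, in \eqref{eq:dict} the tensor $\bu_1\circ\cdots\circ\bu_d$ is unchanged, and $\bv_{-k}$ is multiplied by $\prod_{l\ne k}\epsilon_l=\epsilon_k$. We may take $\epsilon_k=-1$, and the replacement preserves the law of the initialization. Hence, for every fixed design, a pure member $\bb$ has mean zero. If $\bu_\star$ is a column of $\bU_{\star,k}$, the Poincar\'e inequality gives
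\begin{equation}\label{eq:poincare}
\EE\langle\bu_\star,\bb\rangle^2\le n^{-1}\,\EE\|\nabla\langle\bu_\star,\bb\rangle\|_2^2 ,
\end{equation}
where the gradient and the expectations refer to the initial factors.

\section{Proof for Tensor Factorization}

\subsection{Proof of Lemma~\ref{lem:scales}}

Recall that $\theta\to0$ as $n\to\infty$ and that $L\ge36$. Set
\[
t_1=(d-2)L,\qquad J=\lceil\sqrt{2L}\rceil+4,\qquad b=(d-1)L .
\]
Then $a_0=\theta^L$ and $t_1+J\le b$. Since $\rho L/2\ge3\sqrt L\ge J+2$, we also have
\begin{equation}\label{eq:nu}
\nu=\theta^{t_1+\rho L/2}\le\theta^{t_1+J+2}.
\end{equation}
The sequence $a_t$ increases, and $\theta^t\le s_t\le1$ because $a_t/g_t\le1/2$. Let $\tau$ be the first time at which $a_t\ge1/\theta$. We only consider times $t\le T_0$.

\paragraph{Step 1: the core shrinks.} For $t\le t_1$ we claim that $a_t\le2^t\theta^L$ and $s_t\le(2\theta)^t$. If this holds at some $t<t_1$, then
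\[
\frac{a_{t+1}}{a_t}\le1+\frac{\theta a_t^{d-2}}{s_t}\le1+C\theta^{1+t_1-t}\le2,\qquad a_t^d\le C\theta^{dL}\le\theta s_t ,
\]
so it holds at $t+1$.

The bound $s_t\le(2\theta)^t$ persists for all $t<\tau$. Suppose it holds at some $t\ge t_1$ with $t+1<\tau$. Then $(a_t/g_t)^{d-1}\le a_{t+1}s_t/\theta\le s_t\theta^{-2}$, and so
\[
(a_t/g_t)^d\le s_t\cdot s_t^{1/(d-1)}\theta^{-3}\le Cs_t\theta^{L/2-3}\le\theta s_t .
\]

\paragraph{Step 2: the overlaps grow.} Let $t=t_1+j<\tau$ with $j\ge0$. If $a_t\le1$, then $g_t\le2$ and $a_t^{d-2}\ge\theta^{t_1}$, so $a_{t+1}\ge a_t\theta^{1-j}/C$. Thus, if $a_{t_1},\dots,a_{t_1+j-1}\le1$, then
\[
a_{t_1+j}\ge\theta^{L-j(j-3)/2}/C .
\]
For $j=J-1$ the exponent is negative. Hence $a_t>1$ for some $t$ with $t_1<t\le t_1+J-1$. If this $t$ is smaller than $\tau$, then $a_t/g_t\ge\theta/2$ and $a_{t+1}\ge\theta^{d-t_1}/C\ge1/\theta$. Therefore $\tau\le t_1+J$, and
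\begin{equation}\label{eq:xlow}
x_t\ge s_t\ge\theta^{t_1+J}\ge\theta^b\qquad\text{for }t\le\tau .
\end{equation}
Also $a_\tau\le\theta^{-1}+\theta/s_{\tau-1}\le\theta^{-b}$, so $x_\tau\le C\theta^{-db}$.

\paragraph{Step 3: the core is fitted.} For $t\ge\tau$ we have $1-\beta_t\le\theta^2$. The recursion \eqref{eq:scales} can be written as
\begin{equation}\label{eq:late}
\frac{a_{t+1}}{a_t}=1+\frac{\theta\beta_t^{(d-2)/2}}{x_t},\qquad s_{t+1}g_t^{d/2}=\theta x_t+\beta_t^{d/2}.
\end{equation}
Since $1\le g_{t+1}/g_t\le(a_{t+1}/a_t)^2$, it follows that
\[
1/2\le x_{t+1}\le(1+\theta x_t)(1+\theta/x_t)^d .
\]
The lower bound, \eqref{eq:xlow} and \eqref{eq:nu} prove the first assertion of the lemma. The upper bound gives $x_{\tau+1}\le C\theta^{-db}$, and $x_{t+1}\le2+2\theta x_t$ for $t>\tau$. So $1/2\le x_t\le C$ once $t\ge\tau+1+db$. This includes $t=T_0-1$, because $\tau+1+db\le(d^2-1)L+1$. At that time \eqref{eq:late} yields $\alpha_t\le2\theta$ and
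\[
1-\gamma_t=\frac{\theta x_t}{\theta x_t+\beta_t^{d/2}}\le C\theta,\qquad
s_{t+1}a_{t+1}^d=\big(\theta x_t+\beta_t^{d/2}\big)\beta_t^{d/2}\Big(\frac{a_{t+1}}{a_t}\Big)^d=1+O(\theta).
\]
This completes the proof.

\subsection{Proof of Lemma~\ref{lem:shapes}}

Given the design, $\tS_\star$ is fixed and $\bz_0$ is a standard Gaussian vector of dimension at most $C$. Call a rational function of $\bz_0$ \emph{tame} if it equals $P/Q$, where $P$ and $Q$ have degree at most $C$ and coefficients $\Os(1)$, and $Q(\bz_\star)=1$.

Sums and products of boundedly many tame functions are tame, with a larger constant. If $f=P/Q$ is tame and $1/f(\bz_\star)=\Os(1)$, then $1/f$ is tame: divide the numerator and the denominator of $Q/P$ by $P(\bz_\star)=f(\bz_\star)$.

When \eqref{eq:shapes} is started at $\bz_\star$, it stays there. Along this trajectory $\bA_{k,t}=\bG_{k,t}=\bI$ and $\bH_{k,t}=\cM_k(\tS_\star)\cM_k(\tS_\star)^\top$. The determinant of the last matrix is at least $(2\sqrt r\Lambda)^{-2r}$ by \eqref{eq:normal}. The weights lie in $[0,1]$, and $\|\tS_\star\|_\fro\le2$. Cramer's rule and induction on $t\le T_0$ therefore show that all entries of $\bz_t$, $\bA_{k,t}^{-1}$, $\bG_{k,t}^{-1}$ and $\bH_{k,t}^{-1}$ are tame. In particular, they are defined almost surely.

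Let $P/Q$ be one of these at most $C$ entries. By Markov's inequality, $P(\bz_0)=\Os(1)$ with probability at least $1-1/\Lambda$. On polynomials of bounded degree in boundedly many variables all norms are equivalent. Since $\bz_\star$ is bounded and $Q(\bz_\star)=1$, this gives $\EE Q(\bz_0)^2\ge1/C$. Now \eqref{eq:CW} with $u=\Lambda^{-D}$ shows that $1/Q(\bz_0)=\Os(1)$ with probability at least $1-C/\Lambda$. A union bound finishes the main claim. The claim on $\bU_{k,0}^\top\bU_{k,0}$ follows from Chebyshev's inequality.

\section{Proof for Incomplete Measurements}

\subsection{Proof of Lemma~\ref{lem:burn}}

Let $\bP_k=\bI-\bU_{\star,k}\bU_{\star,k}^\top$. We prove the following by induction on $t\le T_0$, for all $k$.
\begin{enumerate}
\item[(I1)] $\bU_{\star,k}^\top\bU_{k,t}=a_t(\bA_{k,t}+\Os(\theta))$ and $\tS_t=s_t(\tT_t+\Os(\theta))$.
\item[(I2)] $\bP_k(\bU_{k,t}-\bU_{k,0})=\Os(\theta\sqrt{g_t})$.
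\item[(I3)] Each column of $\bU_{k,t}$ is a linear combination of $\cD_{k,t}$, with coefficients $\Os(\sqrt{g_t})$ on pure members and $\Os(a_t)$ on the others.
\end{enumerate}
All three hold at $t=0$. The implied constants grow at each step, which is harmless since $T_0$ is a constant. Assume the claims at a time $t<T_0$.

\paragraph{Step 1: the preconditioners.} Lemma~\ref{lem:shapes} gives $\bU_{k,0}^\top\bP_k\bU_{k,0}=\bI+\Os(\theta)$. With (I1) and (I2) this implies
\begin{equation}\label{eq:gram}
\bU_{k,t}^\top\bU_{k,t}=g_t\big(\bG_{k,t}+\Os(\theta)\big),\qquad \breve\bU_{k,t}^\top\breve\bU_{k,t}=s_t^2g_t^{d-1}\big(\bH_{k,t}+\Os(\theta)\big).
\end{equation}
Since $\bG_{k,t}^{-1}$ and $\bH_{k,t}^{-1}$ are $\Os(1)$, the two brackets are invertible, with inverses $\bG_{k,t}^{-1}+\Os(\theta)$ and $\bH_{k,t}^{-1}+\Os(\theta)$.

\paragraph{Step 2: the signal terms.} By (I1), \eqref{eq:gram} and \eqref{eq:scales},
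\begin{align}
\theta\,\cM_k(\tX_\star)\breve\bU_{k,t}\big(\breve\bU_{k,t}^\top\breve\bU_{k,t}\big)^{-1}
&=\alpha_ta_{t+1}\,\bU_{\star,k}\Big(\cM_k(\tS_\star)\bA_{-k,t}\cM_k(\tT_t)^\top\bH_{k,t}^{-1}+\Os(\theta)\Big),\label{eq:sigU}\\
(\bU_{1,t}^\dagger,\dots,\bU_{d,t}^\dagger)\cdot\tX_\star
&=\gamma_ts_{t+1}\Big(\big(\bG_{1,t}^{-1}\bA_{1,t}^\top,\dots,\bG_{d,t}^{-1}\bA_{d,t}^\top\big)\cdot\tS_\star+\Os(\theta)\Big).\label{eq:sigS}
\end{align}

\paragraph{Step 3: the noise in the factors.} Let $\bN_k=\theta\,\cM_k(\tZ_t)\breve\bU_{k,t}(\breve\bU_{k,t}^\top\breve\bU_{k,t})^{-1}$. We expand it multilinearly using (I3).
\begin{itemize}
\item $\tX_\star$ is a combination of outer products of true columns, with coefficients $\Os(1)$.
\item $\tX_t$ is a combination of tensors $\bu_1\circ\cdots\circ\bu_d$ with $\bu_l\in\cD_{l,t}$, with coefficients $\Os(x_t)$.
\item Each column of $\breve\bU_{k,t}(\breve\bU_{k,t}^\top\breve\bU_{k,t})^{-1}$ is a combination of vectors $\bv_{-k}$ with $\bv_l\in\cD_{l,t}$, with coefficients $\Os\big(s_t^{-1}g_t^{-(d-1)/2}\big)=\Os(\sqrt{g_t}/x_t)$.
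\end{itemize}
In the last two items, a coefficient gains the factor $a_t/\sqrt{g_t}$ as soon as one of the members involved is not pure. A new member \eqref{eq:dict} that is not pure can arise only from such a term. By Lemma~\ref{lem:scales}, $\nu(1+x_t)/x_t\le1$. Hence each column of $\bN_k$ is a combination of $\cD_{k,t+1}$, with coefficients $\Os(\theta\sqrt{g_t})$ on pure members and $\Os(\theta a_t)$ on the others. Regularity now gives
\begin{equation}\label{eq:noiseU}
\bN_k=\Os(\theta\sqrt{g_t}),\qquad \bU_{\star,k}^\top\bN_k=\Os\big(\theta\sqrt{g_t/n}+\theta a_t\big)=\Os(\theta a_t),
\end{equation}
where the last step uses $a_t\ge n^{-1/2}$.

\paragraph{Step 4: the noise in the core.} For $\bu_l,\bv_l\in\cD_{l,t}$, the number $\langle\cN(\bu_1\circ\cdots\circ\bu_d),\bv_1\circ\cdots\circ\bv_d\rangle$ is $\nu$ times an inner product of two members of the dictionary. It is therefore $\Os(\nu)$. The rows of $\bU_{l,t}^\dagger$ are combinations of $\cD_{l,t}$ with coefficients $\Os(g_t^{-1/2})$. By Lemma~\ref{lem:scales},
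\begin{equation}\label{eq:noiseS}
(\bU_{1,t}^\dagger,\dots,\bU_{d,t}^\dagger)\cdot\tZ_t=\Os\big(\nu(1+x_t)g_t^{-d/2}\big)=\Os(\theta^2s_t)=\Os(\theta s_{t+1}).
\end{equation}

\paragraph{Step 5: closing the induction.} Insert \eqref{eq:sigU}--\eqref{eq:noiseS} into \eqref{eq:iter}, and use $a_t=(1-\alpha_t)a_{t+1}$ and $\theta s_t=(1-\gamma_t)s_{t+1}$. Comparison with \eqref{eq:shapes} gives (I1) at time $t+1$; the factors $1-\theta$ are absorbed in the error. Next, $\bP_k\bU_{k,t+1}=(1-\theta)\bP_k\bU_{k,t}+\bP_k\bN_k$, which gives (I2). The term \eqref{eq:sigU} has coefficients $\Os(a_{t+1})$ on the columns of $\bU_{\star,k}$. Together with Step~3 this gives (I3).

\paragraph{Step 6: the last iterate.} Take $t=T_0-1$. By Lemmas~\ref{lem:scales} and \ref{lem:shapes}, $\bA_{k,T_0}=\bA_k+\Os(\theta)$. Also $\bG_{k,t}=\bA_k^\top\bA_k+\Os(\theta)$, so $\bG_{k,t}^{-1}\bA_k^\top=\bA_k^{-1}+\Os(\theta)$ and
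\[
\tT_{T_0}=(\bA_1^{-1},\dots,\bA_d^{-1})\cdot\tS_\star+\Os(\theta).
\]
Moreover $a\ge1/\theta$, $\sqrt{g_{T_0}}\le2a$ and $s_{T_0}a^d=1+O(\theta)$. So (I1) and (I2) yield \eqref{eq:landing}, and (I3) yields the final assertion.

\subsection{Proof of Lemma~\ref{lem:local}}

Replacing $(\bU_{k,T_0},\tS_{T_0})$ by $(a^{-1}\bU_{k,T_0},a^d\tS_{T_0})$ does not change the later tensors $\tX_t$, so we make this replacement. By \eqref{eq:landing} and \eqref{eq:normal}, there is $K=\Os(1)$, $K\ge1$, such that all $r_k$ singular values of $\bU_{k,T_0}$ and of $\cM_k(\tS_{T_0})$ lie in $[1/K,K]$. Let $\tE_t=\tX_t-\tX_\star$. We prove by induction on $t\ge T_0$:
\begin{enumerate}
\item[(a)] $\|\bF_t-\bF_{T_0}\|_\fro\le1/(2K)$;
\item[(b)] $\|\tE_t\|_\fro\le(1-0.9\eta)^{t-T_0}\|\tE_{T_0}\|_\fro$;
\item[(c)] for completion, $\|\bU_{k,t}\|_{2,\infty}\le K_1/\sqrt n$, where $K_1=\Os(1)$ is fixed in Step 3.
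\end{enumerate}
The constants below depend on $K$ and $K_1$ but not on $t$.

Assume the claims up to time $t$. By (a), the singular values above lie in $[1/(2K),2K]$ at time $t$, so the preconditioners exist and are $\Os(1)$. By (b), $\tE_t=\Os(\theta)$. By \eqref{eq:noiseTR}, or by \eqref{eq:noiseTC} and (c),
\begin{equation}\label{eq:localnoise}
\cM_k(\cN(\tE_t))\,\bU_{-k,t}=\Os(n^{-\rho/4}\|\tE_t\|_\fro).
\end{equation}
The noise enters every block of \eqref{eq:scaledgd}, including the core, through one of these matrices multiplied by matrices of size $\Os(1)$.

\paragraph{Step 1: proof of (a).} By \eqref{eq:localnoise}, $\bF_{t+1}-\bF_t=\Os(\eta\|\tE_t\|_\fro)$, and the same holds at the earlier times. Summing with (b) gives $\bF_{t+1}-\bF_{T_0}=\Os(\theta)$, which proves (a).

\paragraph{Step 2: proof of (b).} Define orthogonal projections on tensors by
\[
\cP_0\tH=(\bU_{1,t}\bU_{1,t}^\dagger,\dots,\bU_{d,t}\bU_{d,t}^\dagger)\cdot\tH,\qquad \cM_k(\cP_k\tH)=\cM_k(\tH)\,\breve\bU_{k,t}\breve\bU_{k,t}^\dagger .
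\]
Expanding $\tX_{t+1}$ in the increments of the blocks gives
\begin{equation}\label{eq:linear}
\tE_{t+1}=\Big(\cI-\eta\sum_{k=0}^d\cP_k\Big)\tE_t+\Os\big(\eta(n^{-\rho/4}+\theta)\|\tE_t\|_\fro\big).
\end{equation}
For $k\ge1$, split $\cP_k=\cP_k^\parallel+\cP_k^\perp$ by projecting mode $k$ onto the column space of $\bU_{k,t}$ and onto its complement. Then $\cP_k^\parallel\preceq\cP_0$. The projections $\cP_0,\cP_1^\perp,\dots,\cP_d^\perp$ have orthogonal ranges. Their sum $\cP$ projects onto the space of first-order variations of $\tX_t$ with respect to its factors; this is the usual tangent space \cite{koch}. Consequently
\[
\cP\preceq\sum_{k=0}^d\cP_k\preceq(d+1)\cP .
\]
Since $\eta\le2/(d+2)$, the first term of \eqref{eq:linear} has squared norm at most
\begin{equation}\label{eq:contract}
(1-\eta)^2\|\cP\tE_t\|_\fro^2+\|(\cI-\cP)\tE_t\|_\fro^2\le(1-\eta)^2\|\tE_t\|_\fro^2+2\eta\|(\cI-\cP)\tE_t\|_\fro^2 .
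\end{equation}

It remains to bound the last term. Let $\widetilde\bU_k=\bU_{\star,k}\bU_{\star,k}^\top\bU_{k,t}$. Then
\[
\bU_{k,t}-\widetilde\bU_k=\bP_k\,\cM_k(\tE_t)\,\breve\bU_{k,t}\big(\breve\bU_{k,t}^\top\breve\bU_{k,t}\big)^{-1}=\Os(\|\tE_t\|_\fro).
\]
So $\widetilde\bU_k$ has full column rank and spans the true subspace. The core $\widetilde\tS=(\widetilde\bU_1^\dagger,\dots,\widetilde\bU_d^\dagger)\cdot\tX_\star$ equals $\tS_t+\Os(\|\tE_t\|_\fro)$, and $\tX_\star=(\widetilde\bU_1,\dots,\widetilde\bU_d)\cdot\widetilde\tS$. Expanding this product around $\bF_t$ gives $(\cI-\cP)\tE_t=\Os(\|\tE_t\|_\fro^2)$. Now \eqref{eq:linear} and \eqref{eq:contract} yield $\|\tE_{t+1}\|_\fro\le(1-0.9\eta)\|\tE_t\|_\fro$.

\paragraph{Step 3: proof of (c).} Consider row $i$ of the first line of \eqref{eq:iter}. Row $i$ of $\cM_k(\tX_\star)$ has norm at most $2\sqrt{\mu r/n}$. By (a), we can choose $K_1=\Os(1)$, independently of $t$, so that (c) holds at $T_0$ and row $i$ of the signal term has norm at most $\eta K_1/(2\sqrt n)$. By (a) and (c), row $i$ of $\cM_k(\tE_t)$ is $\Os(n^{-1/2})$. So \eqref{eq:noiseTC} bounds row $i$ of the noise term by $\Os(\eta n^{-1/2-\rho/4})$, which is at most $\eta K_1/(2\sqrt n)$. The remaining term has norm at most $(1-\eta)K_1/\sqrt n$. Adding the three bounds proves (c).

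\section{Proof for Tensor Completion (Lemma~\ref{lem:dictTC})}

In this model a new member \eqref{eq:dict} has the form
\[
\bb=\bu_k\odot\bh,\qquad \bh=\nu^{-1}\cM_k(\tB)\bbf_{-k},\qquad \bbf_l=\bu_l\odot\bv_l .
\]
For each of the $dn$ slices $\ell$, let $\tB^{(\ell)}$ be $\tB$ with that slice set to zero. Then $\|\tB^{(\ell)}\|\le\|\tB\|$. A superscript $(\ell)$ on any other object means that it is built with $\tB^{(\ell)}$ in place of $\tB$ throughout. Such objects are independent of the slice $\ell$ of $\tB$.

\paragraph{Step 1: a good event.} Let $\ell=(k,i)$, and condition on the initialization and on the entries of $\tB$ outside $\ell$. The $n^{d-1}$ entries in $\ell$ are independent and centered, with magnitude and variance at most $1/p$. By Bernstein's inequality, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:bern}
\big|[\cM_k(\tB)\bbf^{(\ell)}_{-k}](i)\big|\le C\Big(\sqrt{\frac{n^{d-1}\log n}{p}}+\frac{\log n}{p}\Big)\|\bbf^{(\ell)}_{-k}\|_\infty\le\nu n^{d-1}\|\bbf^{(\ell)}_{-k}\|_\infty .
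\end{equation}
Let $\mathsf G$ be the event that \eqref{eq:bern} holds for all members and all $i$, and that all entries of the initial factors are at most $\Lambda/\sqrt n$ in magn itude. Then $\PP(\mathsf G)\ge1-Cn^{-9}$. In Steps 2 and 3 we assume $\mathsf G$ and \eqref{eq:B}.

\paragraph{Step 2: entrywise bounds.} We show by induction on $t\le T_0$ that every member $\bb$ of $\cD_{k,t}$ satisfies
\begin{equation}\label{eq:loo}
\|\bb\|_\infty=\Os(n^{-1/2}),\qquad \max_\ell\|\bb-\bb^{(\ell)}\|_2=\Os(n^{-1/2}).
\end{equation}
This holds at $t=0$ by $\mathsf G$ and incoherence. Note that \eqref{eq:loo} implies $\|\bb^{(\ell)}\|_\infty=\Os(n^{-1/2})$. For a new member, the induction hypothesis therefore gives
\[
\|\bbf_l\|_\infty,\ \|\bbf_l^{(\ell)}\|_\infty=\Os(n^{-1}),\qquad \|\bbf_l-\bbf_l^{(\ell)}\|_2=\Os(n^{-1}).
\]
We use repeatedly the following consequence of \eqref{eq:B}.
\begin{quote}
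$(\ast)$ Suppose that one of the vectors $\bw_l$, $l\ne k$, is $\Os(n^{-1})$ and the other $d-2$ are $\Os(n^{-1/2})$. Then $\nu^{-1}\cM_k(\tB)\bw_{-k}=\Os(1)$. The same holds with $\tB^{(\ell)}$ in place of $\tB$.
\end{quote}
Fix $i$ and take $\ell=(k,i)$. By $(\ast)$, replacing the $\bbf_l$ by the $\bbf_l^{(\ell)}$ one at a time changes $\bh(i)$ by $\Os(1)$. What remains is $\Os(1)$ by \eqref{eq:bern}. Hence
\begin{equation}\label{eq:hinf}
\|\bh\|_\infty=\Os(1),
\end{equation}
which gives the first half of \eqref{eq:loo}.

Now let $\ell=(l,j)$ be any slice. We pass from $\bh$ to $\bh^{(\ell)}$ in two stages. First replace $\tB$ by $\tB^{(\ell)}$. If $l=k$, this sets the entry $\bh(j)$ to zero, a change of $\Os(1)$ by \eqref{eq:hinf}. If $l\ne k$, it has the same effect as setting $\bbf_l(j)$ to zero, a change of $\Os(1)$ by $(\ast)$. Then replace the vectors $\bbf_{l'}$ by $\bbf_{l'}^{(\ell)}$, again at cost $\Os(1)$. So $\|\bh-\bh^{(\ell)}\|_2=\Os(1)$, and
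\[
\|\bb-\bb^{(\ell)}\|_2\le\|\bu_k-\bu_k^{(\ell)}\|_2\|\bh\|_\infty+\|\bu_k^{(\ell)}\|_\infty\|\bh-\bh^{(\ell)}\|_2=\Os(n^{-1/2}).
\]
This proves \eqref{eq:loo}. In particular all members are $\Os(1)$.

\paragraph{Step 3: derivatives.} Let a dot denote the derivative along a unit direction in the space of initial factors. We claim that $\dot\bb=\Os(1)$ for every member, uniformly in the direction. This is clear for $\cD_{k,0}$. For a new member, induction and \eqref{eq:loo} give $\dot\bbf_l=\Os(n^{-1/2})$. Then $\dot\bh=\Os(\sqrt n)$ by \eqref{eq:B}. Finally,
\[
\dot\bb=\dot\bu_k\odot\bh+\bu_k\odot\dot\bh=\Os(1)
\]
by \eqref{eq:loo} and \eqref{eq:hinf}.

\paragraph{Step 4: overlaps of pure members.} By Markov's inequality, with probability at least $1-C/n$ the sampling pattern satisfies \eqref{eq:B} and gives $\mathsf G$ conditional probability above $1/2$. Fix such a pattern, a pure member $\bb$ of mode $k$, and a column $\bu_\star$ of $\bU_{\star,k}$. The function $\|\nabla\langle\bu_\star,\bb\rangle\|_2^2$ is a polynomial of bounded degree in the initial factors, and by Step~3 its median is $\Os(1)$. By \eqref{eq:CW}, so is its mean. Now \eqref{eq:poincare} and Chebyshev's inequality give $\langle\bu_\star,\bb\rangle=\Os(n^{-1/2})$ with probability at least $1-1/\Lambda$. A union bound over the at most $C$ pairs $(\bu_\star,\bb)$ completes the proof.

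\section{Proof for Tensor Regression}

\subsection{Proof of Lemma~\ref{lem:dictTR}}

By \eqref{eq:polar}, the map \eqref{eq:dict} is multilinear of norm at most one in its $2d-1$ vector arguments. Let $M=1+\max_k\|\bU_{k,0}\|_\fro$. By induction, every member, and its derivative along any unit direction, has norm at most $CM^C$. Each fixed moment of $M$ is bounded uniformly in $n$. Hence $\EE\|\bb\|_2^2\le C$ for all members, and $\EE\|\bU_{\star,k}^\top\bb\|_2^2\le C/n$ for pure members by \eqref{eq:poincare}. Markov's inequality and a union bound finish the proof.

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Step 1: reduction to linear queries.} Rescale so that $\|\tX_\star\|_\fro=1$ and the measurement tensors have $N(0,1)$ entries. Each partial derivative of $\cL$ has the form $\langle\cA(\tX)-\by,\cA(\partial\tX)\rangle$, and $\tX$ is a linear combination of its partial derivatives with respect to the core. So the method can be simulated with $q=T(dnR+R^d)$ adaptive queries $\tH_j\mapsto\bw_j=\cA(\tH_j)$. Put $\omega=q/n^d$. We may assume that $m\omega<1$, since otherwise the claim is trivial. By Gram--Schmidt, we may also assume that $\tH_1,\dots,\tH_q$ are orthonormal.

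\paragraph{Step 2: a reference law.} Under $\PP_0$, let $\by,\bw_1,\dots,\bw_q$ be independent standard Gaussian vectors, independent of $\tX_\star$. Then $\tX_\star$ is independent of the whole run of the method. For every fixed $\tH$ we have $\EE\langle\tH,\tX_\star\rangle^2=\|\tH\|_\fro^2/n^d$. By Markov's inequality, the event in the proposition has $\PP_0$-probability at most $n^{2-d}\le1/n$.

Define
\[
\pi=\sum_{j\le q}\langle\tH_j,\tX_\star\rangle^2,\qquad \bxi=\sum_{j\le q}\langle\tH_j,\tX_\star\rangle\bw_j .
\]
Averaging first over $\tX_\star$ gives
\begin{equation}\label{eq:moments}
\EE_0\pi=\omega,\qquad \EE_0\,\pi\|\by\|_2^2=\EE_0\|\bxi\|_2^2=\EE_0\langle\by,\bxi\rangle^2=m\omega .
\end{equation}

\paragraph{Step 3: the likelihood ratio.} Condition on $\tX_\star$ and on the internal randomness of the method. If the queries are fixed in advance, then under the true law the $\bw_j$ are standard Gaussian, and given them $\by\sim N(\bxi,(1-\pi)\bI)$. With adaptive queries, the law of each answer given the past is the same as if the queries made so far had been fixed in advance. So on $\{\pi<1\}$ the likelihood ratio $\lambda$ of the true law to $\PP_0$ is given by the nonadaptive formula
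\[
\log\lambda=-\frac m2\log(1-\pi)+\frac{\|\by\|_2^2}{2}-\frac{\|\by-\bxi\|_2^2}{2(1-\pi)} .
\]
On $\{\pi\le1/2\}$ this gives
\[
1-\lambda\le-\log\lambda\le\pi\|\by\|_2^2+\|\bxi\|_2^2+2|\langle\by,\bxi\rangle| .
\]
By \eqref{eq:moments}, the total variation distance between the two laws is at most
\[
\PP_0(\pi>1/2)+\EE_0\big[(1-\lambda)_+\mathbf 1_{\pi\le1/2}\big]\le2\omega+2m\omega+2\sqrt{m\omega}\le6\sqrt{m\omega}.
\]
Adding the bound $1/n$ from Step~2 proves the proposition.

\end{document}
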